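# A Sharp Validity Threshold for Conformal Meta-learners of Cohort Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal meta-learners calibrate intervals for treatment effects on pseudo-outcomes, which dominate the unobserved effects in convex order. For one individual, this order gives no coverage guarantee at a prescribed level. We determine what it gives for the total effect in a cohort of $m$ individuals, calibrated on $N$ cohorts. There is a sharp threshold at $N=\nu^*m^2$, where $\nu^*$ depends only on the level and the conformity score. Below the threshold, for large cohorts, the unmodified method is valid under every coupling of the potential outcomes. Its slack is zero for bounded pseudo-residuals and exponentially small for sub-Gaussian ones. Above the threshold, **more calibration data destroys validity**. We compute the worst-case loss of coverage, which rises to $3\phi(z)/(zm)$, where $\phi$ is the normal density and $z$ is the two-sided normal quantile. This loss occurs in a balanced trial with exact nuisance estimates, under couplings that the data cannot detect. We also find the smallest enlargement of the population interval that restores validity. It is smaller than the superquantile correction by a factor of order $m$.

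## 1 Introduction

Decisions about an intervention depend on how much it will help the people who receive it. A prediction interval for that quantity is hard to calibrate, because nobody's individual treatment effect (ITE) is observed. Lei and Candès [2] obtain such intervals by combining conformal intervals for the two potential outcomes. Alaa, Ahmad and van der Laan [1] instead apply conformal prediction (CP) to *pseudo-outcomes*, which are observable and unbiased proxies for ITEs. They call the resulting procedures *conformal meta-learners*.

The justification in [1] is that pseudo-outcome scores have convex dominance over the scores of the true effects. Their Theorem 1 turns this into coverage $1-\alpha$, up to an exponentially small slack, for $\alpha$ below a threshold $\alpha^*$. That threshold depends on the unobservable joint law of the potential outcomes and can be arbitrarily small [1, Appendix A.5; 3]. Their Theorem 3 avoids it by replacing the quantile with a superquantile, which widens the interval.

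***How much coverage can convex dominance deliver on its own?*** The convex order is preserved by independent sums. The same method therefore applies to the total effect in a cohort of $m$ new individuals, such as the next intake of a program. As $m$ grows, the central limit theorem suggests that larger variance should mean larger quantiles. This leaves two questions:

**(1) Does the method become valid at a prescribed level?** Normal approximation leaves an error of order $m^{-1/2}$, far from an exponentially small slack.

**(2) If it does not, how large a correction is needed?** For a large cohort at $\alpha=0.1$, the superquantile makes the interval about 25% wider.

**Contributions.** We answer both questions with sharp constants. With $N$ calibration cohorts, the condition $\alpha<\alpha^*$ can be dropped for large $m$ when $N/m^2$ stays below an explicit constant $\nu^*$ (Theorem 1). This improvement cannot be taken further: beyond $\nu^*$ the worst-case loss has order $1/m$, and we find its exact coefficient (Theorem 2). The optimal correction to the radius follows (Corollary 1). Finally, we realize the worst case in a randomized trial whose observable distribution is held fixed (Theorem 3). Earlier work is discussed in Appendix B.

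## 2 Predictive Inference of Cohort Effects

### 2.1 Problem setup

We adopt the model of [1]. Units $(X,W,Y(0),Y(1))$ are i.i.d., treatment is unconfounded, and the propensity score $\pi(x)\in(0,1)$ is known. We observe $(X,W,Y)$ with $Y=Y(W)$. We condition on the training data, so the outcome models $\widehat\mu_0,\widehat\mu_1$ and the effect model $\widehat\tau$ are fixed. The doubly robust (DR) pseudo-outcome is

$$\widetilde Y=\frac{W-\pi(X)}{\pi(X)(1-\pi(X))}\,(Y-\widehat\mu_W(X))+\widehat\mu_1(X)-\widehat\mu_0(X).$$

Inverse propensity weighting is the case $\widehat\mu_0=\widehat\mu_1=0$. Define the pseudo-residual and the oracle residual by

$$\widetilde R=\widetilde Y-\widehat\tau(X)\sim F,\qquad R=Y(1)-Y(0)-\widehat\tau(X)\sim G.$$

The data identify $F$ but not $G$. Since $\mathbb E[\widetilde R\mid X,Y(0),Y(1)]=R$, we have $G\preceq_{cx}F$, meaning that $\mathbb E u(R)\le\mathbb E u(\widetilde R)$ for every convex $u$. This is the mechanism behind Theorem 2 of [1]. We assume nothing else about $G$.

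**Assumption 1.** $F$ has a finite fourth moment. It is a mixture of uniform laws on intervals whose random length $\Lambda$ satisfies $\mathbb E\Lambda^{-2}<\infty$.

A standard normal law is such a mixture, with $\Lambda=2\chi_3$. The mixture condition therefore holds, for any fitted models, when the outcomes have Gaussian or uniform noise with conditional variance bounded below. We write $\sigma^2$ for the variance of $F$.

### 2.2 Pseudo-intervals for cohorts

The target is $\sum_{i=1}^m(Y_i(1)-Y_i(0))$ for $m$ new units. Let $S=\sum_iR_i$ and $\widetilde S=\sum_i\widetilde R_i$ for these units. Divide the calibration set into $N$ cohorts of size $m$, with pseudo-residual sums $\widetilde S_1,\dots,\widetilde S_N$. The pseudo-interval is

$$\widehat C=\sum_{i=1}^m\widehat\tau(X_i)+[L,U],$$

and it covers the target exactly when $S\in[L,U]$. We treat both scores considered in [1].

- **Absolute residual.** $U=-L$ is the $k$-th smallest $|\widetilde S_j|$, with $k=\lceil(N+1)(1-\alpha)\rceil$. For $m=1$ this is Algorithm 1 of [1]. For this score we assume that $F$ has mean zero.
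- **Signed distance** [4]. $U$ is the $k$-th smallest and $L$ the $k$-th largest $\widetilde S_j$, with $k=\lceil(N+1)(1-\alpha/2)\rceil$. The mean of $F$ is arbitrary.

In both cases, exchangeability gives

$$\alpha-\frac2{N+1}\le\mathbb P(\widetilde S\notin[L,U])\le\alpha.\tag{1}$$

## 3 Validity under Convex Dominance: A Sharp Threshold

What is lost when $\widetilde S$ in (1) is replaced by $S$?

**Definition 1 (Optimal slack).** Let

$$D_{m,N}(G)=\mathbb P(S\notin[L,U])-\mathbb P(\widetilde S\notin[L,U]),\qquad \epsilon_{m,N}=\sup_{G\preceq_{cx}F}D_{m,N}(G)\ \ge0.$$

By (1), coverage is at least $1-\alpha-\epsilon_{m,N}$. No argument based on convex dominance can raise this bound by more than $2/(N+1)$.

Fix $\alpha\in(0,1)$. Let $\zeta$ be standard normal, with density $\phi$ and $(1-\alpha/2)$-quantile $z$.

**Definition 2 (Critical ratio).** Let $\operatorname{saw}(y)=y-\lfloor y\rfloor-\frac12$, and set

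$$A(r)=\sup_y\mathbb E\operatorname{saw}(y+r\zeta),\qquad \theta=24\sup_{r>0}rA(r),\qquad \nu^*=\frac{vz^2}{\theta^2}.$$

Here $v=\alpha(1-\alpha)/(4\phi(z)^2)$ for the absolute score, and $v=\alpha(2-\alpha)/(4\phi(z)^2)$ for the signed score.

We have $A(0)=\frac12$, and we put $A(\infty)=0$. The Fourier series of the sawtooth shows that $A$ is positive and decays like $e^{-2\pi^2r^2}$, so $0<\theta<\infty$. Numerically, $\theta\approx0.753$. Decimal values play no role in the proofs.

**Theorem 1 (Validity below the threshold).** *Let Assumption 1 hold and let $\nu_0<\nu^*$. There is $m_0=m_0(F,\alpha,\nu_0)$ such that, whenever $m\ge m_0$ and $m_0\le N\le\nu_0m^2$,*

$$\epsilon_{m,N}\le\mathcal T_m:=\mathbb E\left(\frac{|\widetilde R-\mathbb E\widetilde R|}{\sigma}-\frac{z\sqrt m}{2}\right)_+^2 .$$

Proofs are given in Appendix A. If $\widetilde R$ is bounded, then $\mathcal T_m=0$ for large $m$, and coverage is at least $1-\alpha$ with no error term. If $\widetilde R$ is sub-Gaussian, then $\mathcal T_m$ is exponentially small in $m$. Unlike $\alpha^*$, the constant $m_0$ does not depend on the coupling of the potential outcomes.

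**Theorem 2 (Exact loss of coverage).** *Let Assumption 1 hold. Suppose $m,N\to\infty$ with $N/m^2\to\nu\in[0,\infty]$, and put $s=\sqrt{v/\nu}$. Then*

$$m\,\epsilon_{m,N}\ \longrightarrow\ \Psi(\nu):=2\phi(z)\sup_{x>0}\left\{xA(s/x)-\frac{zx^2}{24}\right\}.\tag{2}$$

*We have $\Psi(\nu)>0$ if and only if $\nu>\nu^*$, and $\Psi(\infty)=3\phi(z)/z$.*

The limit does not depend on $F$. Its two terms have a simple interpretation. Suppose the oracle residuals lie on a grid of spacing $h=x/\sqrt m$. Convex dominance forces their variance below that of $F$ by about $h^2/12$, which helps coverage and gives the negative term. However, $S$ now has atoms, and one can sit just outside each endpoint. This gives the positive term.

Calibration noise moves the endpoints by an amount of order $\sqrt{m/N}$. When $N$ is below the threshold, this noise averages over the atoms and the negative term wins. The main work in the proofs is to show that no law $G$ does more harm than a grid.

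| Calibration size | Worst-case coverage for large $m$ |
|---|---|
| $m_0\le N\le10\,m^2$ | at least $0.9$ |
| $N\sim\nu m^2$ with $\nu>\nu^*\approx10.1$ | $0.9-(\Psi(\nu)+o(1))/m$ |
| $N\gg m^2$ | about $0.9-0.188/m$ |

*Table 1: Absolute score, bounded pseudo-residuals, and $\alpha=0.1$.*

**Corollary 1 (Optimal radius).** *Let Assumption 1 hold, let $F$ have mean zero, and let $u_m$ be the $(1-\alpha)$-quantile of $|\widetilde S|$. The smallest $r_m$ such that $\mathbb P(|S|>r_m)\le\alpha$ for all $G\preceq_{cx}F$ satisfies*

$$r_m=u_m+\frac{(3+o(1))\,\sigma}{2z\sqrt m}.$$

In comparison, the superquantile of $|\widetilde S|$ exceeds $u_m$ by $(2\phi(z)/\alpha-z+o(1))\,\sigma\sqrt m$.

**Limitations.** These results concern large cohorts and give no new guarantee for $m=1$. The proof of Theorem 1 uses compactness and does not produce a numerical $m_0$. Assumption 1 excludes discrete pseudo-residuals.

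## 4 Examples

### 4.1 A balanced trial

Theorem 2 ranges over all laws allowed by convex dominance. One might hope that a well-designed experiment excludes the harmful ones. Consider $\pi(x)\equiv\frac12$ and

$$Y(1)=\mu_1(X)+V_1/2,\qquad Y(0)=\mu_0(X)-V_0/2,\tag{3}$$

where $(V_0,V_1)$ is independent of $(X,W)$ and each $V_w$ has the same symmetric law $F$. Give the DR-learner the true functions $\mu_0$, $\mu_1$ and $\mu_1-\mu_0$. Then $\widetilde R=V_W\sim F$ and $R=(V_0+V_1)/2$. The coupling of $V_0$ and $V_1$ has no effect on the observed distribution. Let $\epsilon^{\rm trial}_{m,N}$ be the supremum of $D_{m,N}$ over these couplings.

**Theorem 3.** *Suppose $m,N\to\infty$ with $N/m^2\to\nu$.*

*(i) If $F$ is uniform, then $m\,\epsilon^{\rm trial}_{m,N}\to\Psi(\nu)$. Corollary 1 also holds with $G$ restricted to the laws arising in (3).*

*(ii) If $F$ is Gaussian, then every limit point of $m\,\epsilon^{\rm trial}_{m,N}$ lies in $[\frac12\Psi(\nu/4),\,\Psi(\nu)]$.*

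### 4.2 Discussion

Part (i) shows that the threshold and the constant survive perfect overlap, exact nuisance estimates and bounded noise. Part (ii) shows that Gaussian noise also permits under-coverage at every level $\alpha$, once $\nu>4\nu^*$.

The rate $1/m$ relies on independence of the *pairs* $(Y_i(0),Y_i(1))$ across units. Independence of the observed outcomes is not enough. In (3), draw the $V_{1,i}$ independently. Set $V_{0,i}=V_{1,i}$ up to and including the first index at which their running sum exceeds $(z+\eta)\sigma\sqrt m$ in absolute value. Afterwards set $V_{0,i}=-V_{1,i}$.

Each sign is determined by earlier units and $F$ is symmetric, so the observed noises are i.i.d. under every assignment. But $S$ is now a stopped random walk. By Donsker's theorem, miscoverage is asymptotically at least the probability that Brownian motion leaves $[-z-\eta,z+\eta]$ by time one. For $\alpha=0.1$ and small $\eta$, this is about $0.2$.

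## 5 Conclusions

For large cohorts, convex dominance validates conformal meta-learners at any prescribed level, provided the number of calibration cohorts stays a fixed factor below $\nu^*m^2$. Beyond that threshold, effects on a fine grid cause a loss of order $1/m$ with a universal coefficient. Obtaining explicit bounds for small cohorts remains open.

## Appendix A: Technical Proofs

### A.1. Notation and basic facts

Both procedures are scale equivariant, and the signed one is also translation equivariant. We may therefore take $F$ to have mean zero and variance one. Limits are along sequences with $m,N\to\infty$ and $G=G_m\preceq_{cx}F$. Constants $C,c>0$ do not depend on $m$. From here on, $\pi$ denotes the number.

Let $f,g$ be the characteristic functions of $F,G$, and put

$$\delta=1-\operatorname{Var}R,\qquad\Delta(y)=\mathbb E(\widetilde R-y)_+-\mathbb E(R-y)_+.$$

Then $0\le\Delta\le\Delta_0$, where $\Delta_0$ corresponds to $R\equiv0$. Taylor's formula gives $\mathbb Eu(\widetilde R)-\mathbb Eu(R)=\int u''\Delta$ for smooth $u$ with $u''=O(1+y^2)$. Writing $\widehat\Delta(t)=\int e^{ity}\Delta(y)\,dy$, we obtain

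$$\int\Delta=\frac\delta2,\qquad\int y^2\Delta_0<\infty,\qquad g-f=t^2\widehat\Delta,\qquad|g-f|\le\frac{\delta t^2}2.\tag{A.1}$$

By Assumption 1, $F$ has a density bounded by $M=\mathbb E\Lambda^{-1}$, and $|f(t)|\le2M/|t|$. Also $\mathbb E|R|^3\le\mathbb E|\widetilde R|^3$. Hence there are $t_0,\kappa\in(0,1)$ such that, whenever $\delta\le\frac14$,

$$|f|,|g|\le1-t^2/4\ \text{ for }|t|\le t_0,\qquad|f|\le1-2\kappa\ \text{ for }|t|\ge t_0.\tag{A.2}$$

The density $p_m$ of $\widetilde S/\sqrt m$ satisfies

$$\sup|p_m-\phi|\to0,\qquad\sup|p_m'|\le C,\qquad\int|p_m'|\le C.\tag{A.3}$$

The first two claims follow by Fourier inversion from these bounds on $f$. For the third, condition on the $m$ mixing intervals. The conditional density is log-concave with variance $\sum_i\Lambda_i^2/(12m)$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation. Its total variation is therefore at most $2\sqrt{12}\,m^{-1}\sum_i\Lambda_i^{-1}$, which has expectation $2\sqrt{12}\,M$.

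We also use the even function $n(t)=\sqrt{1-|g(t)|}$. Since $n(t)=2^{-1/2}\min_b\|e^{itR}-e^{ib}\|_2$, the triangle inequality gives

$$n(t+t')\le n(t)+n(t').\tag{A.4}$$

Finally, let $d(y)=\mathbb P(S>y)-\mathbb P(\widetilde S>y)$. This function is bounded and integrable, with Fourier transform $(g^m-f^m)/(it)$. We have $D_{m,N}=D^++D^-$, where $D^+=\mathbb E\,d(U)$ and $D^-$ is the same quantity for the reflected laws. It thus suffices to analyze $D^+$.

### A.2. Auxiliary lemmas

Let $u_m$ be the population quantile estimated by $U$. Its level is $p=1-\alpha$ for the absolute score and $p=1-\alpha/2$ for the signed score. By (A.3), $u_m/\sqrt m\to z$.

**Lemma A1 (Calibration noise).** *The variable $\sqrt{N/m}\,(U-u_m)$ converges in law to $\mathcal N(0,v)$. Its density $\rho$ is absolutely continuous, and $\rho'$ converges in $L^1$.*

*Proof.* Let $H$ be the distribution function of a cohort score divided by $\sqrt m$. Then $H(U/\sqrt m)\sim\mathrm{Beta}(k,N+1-k)$. The density $\beta$ of $\sqrt N(H(U/\sqrt m)-p)$ is log-concave. By Stirling's formula and log-concavity, $\beta$ and $\beta'$ converge locally uniformly to the $\mathcal N(0,p(1-p))$ density and its derivative.

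Put $\psi(y)=\sqrt N\{H(u_m/\sqrt m+y/\sqrt N)-p\}$. Then

$$\rho=\beta(\psi)\psi',\qquad\rho'=\beta'(\psi)\psi'^2+\beta(\psi)\psi''.$$

For the absolute score we work where the argument of $H$ is positive. The density $\rho$ vanishes continuously at that boundary.

By (A.3), $\psi'$ is bounded and tends locally uniformly to $2\phi(z)$ or $\phi(z)$, according to the score. Moreover, $\psi''\to0$ uniformly and $\int|\psi''|\le C$. So $\rho$ and $\rho'$ converge locally uniformly to the $\mathcal N(0,v)$ density and its derivative. For fixed $b>0$, unimodality of $\beta$ eventually gives

$$\int_{|y|>b}|\rho'|\le C\{\beta(\psi(b))+\beta(\psi(-b))\}.$$

The limit of the right side tends to zero as $b\to\infty$. ∎

Define the low-frequency part of $d$ by

$$d_0(y)=\frac1{2\pi}\int_{|t|\le t_0}\frac{g^m-f^m}{it}\,e^{-ity}\,dt.$$

**Lemma A2 (The variance term).** *Suppose $\delta\to0$. There are functions $w_m\to\phi'$, uniformly, such that*

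$$d_0(y)=\int\Delta(a)\,w_m\!\left(\frac{y-a}{\sqrt m}\right)da=\frac\delta2\,\phi'\!\left(\frac y{\sqrt m}\right)+o(\delta+1/m),\tag{A.5}$$

$$\left|d(y)-\frac\delta2\,\phi'\!\left(\frac y{\sqrt m}\right)\right|\le C\sqrt{\delta/m}+o(\delta+1/m),\tag{A.6}$$

*uniformly in $y$. Furthermore, for any sequence $G_m$, we have $D^+=o(1/m)$ if $m\delta\to0$, and eventually $D^+<0$ if $m\delta\to\infty$.*

*Proof.* Let $K_m(u)=m^{-1}\sum_{j=0}^{m-1}(g^jf^{m-1-j})(u/\sqrt m)$ for $|u|\le t_0\sqrt m$, and let $K_m(u)=0$ otherwise. By (A.1) and (A.2), $K_m(u)\to e^{-u^2/2}$ and $|K_m(u)|\le e^{-u^2/8}$. For $t=u/\sqrt m\in[-t_0,t_0]$,

$$g^m-f^m=u^2\,\widehat\Delta(u/\sqrt m)\,K_m(u).$$

This gives the first equality in (A.5), with $w_m(y)=\frac1{2\pi}\int-iuK_m(u)e^{-iuy}\,du$. Dominated convergence gives $w_m\to\phi'$ uniformly.

Since $\Delta\le\Delta_0$ and $\int\Delta\to0$, we have $\int a^2\Delta(a)\,da\to0$. By Cauchy–Schwarz,

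$$|\widehat\Delta(u/\sqrt m)-\delta/2|\le\frac{|u|}{\sqrt m}\int|a|\Delta(a)\,da=|u|\,o\big(\sqrt{\delta/m}\big).$$

Therefore

$$\int\left|(g^m-f^m)\mathbf 1_{|t|\le t_0}-\frac\delta2\,mt^2e^{-mt^2/2}\right|\frac{dt}{|t|}=o(\delta+1/m),\tag{A.7}$$

which proves the second equality in (A.5).

We now use Esseen's smoothing inequality [5, §XVI.3]. Let $Q$ be a differentiable function of bounded variation, with limits $0$ and $1$ at $\mp\infty$ and Fourier–Stieltjes transform $q$. For every $T>0$,

$$\sup_y|\mathbb P(S\le y)-Q(y)|\le\frac1\pi\int_{-T}^T\frac{|g^m-q|}{|t|}\,dt+\frac{24\sup|Q'|}{\pi T}.$$

Take $Q(y)=\mathbb P(\widetilde S\le y)-\frac\delta2\phi'(y/\sqrt m)$ and $T^2=2\kappa/(\delta+m^{-2})$. Then $q=f^m+\frac\delta2mt^2e^{-mt^2/2}$ and $\sup|Q'|\le C/\sqrt m$. For $t_0\le|t|\le T$, both $|f|$ and $|g|$ are at most $1-\kappa$, so their $m$-th powers contribute an exponentially small amount. Together with (A.7), this gives (A.6).

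The claim for $m\delta\to0$ is immediate. If $m\delta\to\infty$, we may pass to subsequences on which $\delta\to\delta_\infty$. Recall that $U/\sqrt m\to z$ in probability. If $\delta_\infty=0$, then (A.6) gives $D^+=-(z\phi(z)/2+o(1))\delta$. If $\delta_\infty>0$, bounded third moments give $S/\sqrt m\Rightarrow\mathcal N(0,1-\delta_\infty)$, so $D^+$ has a negative limit. ∎

**Lemma A3 (The cost of a grid).** *If $m\delta\to\gamma<\infty$, $t_m/\sqrt m\to\omega\ne0$ and $|g(t_m)|\to1$, then $(2\pi/\omega)^2\le12\gamma$.*

*Proof.* Put $h=2\pi/|t_m|$, and choose $b$ with $\mathbb E\cos(t_m(R-b))=|g(t_m)|$. Let $u(y)=\operatorname{dist}(y,b+h\mathbb Z)^2$. The function

$$y^2-u(y)=\max_{l\in b+h\mathbb Z}(2ly-l^2)$$

is convex, so $\delta\ge\mathbb Eu(\widetilde R)-\mathbb Eu(R)$.

Since $f$ vanishes at infinity, $(\widetilde R-b)/h$ modulo one converges to the uniform law. Hence $\mathbb Eu(\widetilde R)=(1+o(1))h^2/12$. On the other hand, $u(y)\le\frac{h^2}8\{1-\cos(t_m(y-b))\}$, so $\mathbb Eu(R)=o(h^2)$. Multiplying by $m$ proves the claim. ∎

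The next lemma shows that, near an endpoint, every $G$ acts like a mixture of shifts of a single grid.

**Lemma A4 (Local structure).** *Suppose $m\delta\to\gamma\in(0,\infty)$ and $y_m/\sqrt m\to z$. Put $J_m(y)=m\,d(y_m+y/\sqrt m)$. Along a subsequence, $J_m$ converges at every continuity point to a function*

$$J(y)=\phi(z)\left\{x\int\operatorname{saw}\!\left(\frac{y-a}x\right)\lambda(da)-\frac{z\gamma}2\right\},\tag{A.8}$$

*where $0<x\le\sqrt{12\gamma}$ and $\lambda$ is a probability measure on $[0,x)$. If $Z_m\Rightarrow s\zeta$ with $0\le s<\infty$, then along this subsequence*

$$\limsup\mathbb EJ_m(Z_m)\le\phi(z)\{xA(s/x)-zx^2/24\}.\tag{A.9}$$

*Also, $\mathbb EJ_m(Z_m)\to\mathbb EJ(s\zeta)$ if $s>0$ or if $J$ is continuous at zero.*

*Proof. Step 1 (compactness).* By (A.6), the $J_m$ are uniformly bounded. Let $\mu_m$ be $m$ times the law of $\sqrt m(S-y_m)$. By (A.3), locally uniformly in $a<b$,

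$$J_m(a)-J_m(b)=\mu_m(a,b]-\phi(z)(b-a)+o(1).\tag{A.10}$$

By Helly's theorem, along a subsequence, $\mu_m\to\mu$ vaguely and $J_m\to J$ at continuity points. Here $J$ is bounded and right-continuous, and $dJ=\phi(z)\,dy-\mu$.

*Step 2 (the surviving frequencies form a group).* Every sequence of closed subsets of the plane has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set [6, Chapter 4]. This means that every cluster point of points chosen from the sets is also a limit of such points along the whole subsequence. Apply this to the graphs of $\omega\mapsto|g(\sqrt m\,\omega)|$. Let $\Gamma$ be the set of $\omega$ for which $(\omega,1)$ lies in the limit.

Each $\omega\in\Gamma$ is a limit of points $\omega_m$ with $|g(\sqrt m\,\omega_m)|\to1$. On a compact set disjoint from $\Gamma$, the function $|g(\sqrt m\,\omega)|$ is eventually bounded away from one. By (A.4), $\Gamma$ is an additive group. By Lemma A3, either $\Gamma=\{0\}$ or $\Gamma=(2\pi/x)\mathbb Z$ with $x^2\le12\gamma$.

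*Step 3 (periodicity).* Let $K$ be a Schwartz function whose transform $\widehat K(\omega)=\int e^{-i\omega y}K(y)\,dy$ has compact support disjoint from $\Gamma\setminus\{0\}$. Parseval's identity gives

$$\int J_mK=\frac m{2\pi}\int\frac{g^m-f^m}{it}\,e^{-ity_m}\,\widehat K(t/\sqrt m)\,dt.$$

On the part of the support where $|t|>t_0$, both $|f|$ and $|g|$ are bounded away from one. For $g$, use (A.1) and (A.2) when $|t|/\sqrt m$ is small, and Step 2 otherwise. This part of the integral tends to zero.

On $|t|\le t_0$, we have $\widehat K(t/\sqrt m)\to\int K$ uniformly. By (A.7), this part tends to $-\frac12z\gamma\phi(z)\int K$.

Thus the distributional Fourier transform of $J+\frac12z\gamma\phi(z)$ is supported on $\Gamma\setminus\{0\}$. If $\Gamma=\{0\}$, this function vanishes, and (A.8) holds with $\lambda$ uniform. Otherwise its transform is a locally finite sum of point masses, because boundedness excludes derivatives of point masses. The function is then $x$-periodic with mean zero.

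It follows that $\mu$ is $x$-periodic, with mass $\phi(z)x$ per period. Let $\lambda$ be its normalized restriction to $[0,x)$. The two sides of (A.8) have the same derivative and the same mean, so they agree.

*Step 4 (random endpoints).* Let $a_m\to a$. By (A.10) and $\mu_m\ge0$, we have $\limsup J_m(a_m)\le\sup J$. For the same reason, $J_m(a_m)\to J(a)$ if $J$ is continuous at $a$. Since $J$ has countably many discontinuities, the extended continuous mapping theorem gives the last assertion. Inequality (A.9) now follows from (A.8) and $\gamma\ge x^2/12$, using the bound by $\sup J$ when $s=0$. ∎

**Lemma A5 (Approximate grids).** *In the setting of Lemma A4, suppose $h\sqrt m\to x_0>0$ and that $\xi=e^{2\pi i(R-b)/h}$ satisfies $\mathbb E\xi=1+o(1/m)$ for some $b=b_m$. Suppose also that $y_m+a/\sqrt m\in mb+h\mathbb Z$ for a fixed $a$. Then, along the full sequence, the limit is*

$$J(y)=\phi(z)\{x_0\operatorname{saw}((y-a)/x_0)-z\gamma/2\}.$$

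*Proof.* Take any subsequence as in Lemma A4. Put $\eta=|1-\mathbb E\xi|$ and $\tilde g(t)=\mathbb E\,\xi e^{itR}$. Since $\mathbb E|1-\xi|^2\le2\eta$,

$$|\tilde g-g|\le\min\{\sqrt{2\eta},\ \eta+|t|\sqrt{2\eta}\}.$$

Let $K\ge0$ be a Schwartz function with $\widehat K$ supported in $[-\omega_0,\omega_0]$, where $\gamma\omega_0^2<2\kappa$. Fourier inversion gives

$$\int\left(1-e^{2\pi i(y-a)/(h\sqrt m)}\right)K(y)\,\mu_m(dy)=\frac{\sqrt m}{2\pi}\int(g^m-\tilde g^m)\,e^{-ity_m}\,\widehat K(t/\sqrt m)\,dt.$$

For $t_0\le|t|\le\omega_0\sqrt m$, eventually $|g|,|\tilde g|\le1-\kappa/2$. For $|t|\le t_0$, both are at most $1-t^2/8+5\eta$, so

$$|g^m-\tilde g^m|\le Cm\,(\eta+|t|\sqrt{2\eta})\,e^{-mt^2/16}.$$

The right side of the identity is therefore $O(m\eta+\sqrt{m\eta})+o(1)=o(1)$.

The real part of the integrand on the left is nonnegative. Letting $K$ range over translates of one nonzero function shows that $\mu$ is concentrated on $a+x_0\mathbb Z$. Since $2\pi/x_0\in\Gamma$, the ratio $x_0/x$ is a positive integer. Since $\mu$ is nonzero and $x$-periodic, we must have $x=x_0$, and $\lambda$ is the point mass at $a$ modulo $x_0$. This limit does not depend on the subsequence. ∎

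An error of $o(1/m)$ is too large for Theorem 1, because $\delta$ can be arbitrarily small. The last lemma gives an error proportional to $\delta$.

**Lemma A6 (Calibration noise removes fine grids).** *If $\delta\to0$, $N=O(m^2)$ and $N\delta/m\to0$, then $D^+=\mathbb E\,d_0(U)+o(\delta)$.*

*Proof.* We may assume $\delta>0$. Put $\chi(t)=|t\,\mathbb Ee^{-itU}|$. By Parseval's identity,

$$|D^+-\mathbb E\,d_0(U)|\le\int_{|t|>t_0}\frac{|g^m-f^m|}{t^2}\,\chi(t)\,dt.\tag{A.11}$$

We have $\chi(t)=\sqrt{N/m}\,\big|\int e^{-i\omega y}\rho'(y)\,dy\big|$ with $\omega=t\sqrt{m/N}$. By Lemma A1, $\chi\le C\sqrt m$ everywhere. If $|t|\ge\sqrt{2\kappa/\delta}$, then $\omega^2\ge2\kappa m/(N\delta)\to\infty$. Lemma A1 and the Riemann–Lebesgue lemma therefore give $\chi=o(\sqrt m)$ uniformly on that range.

The function $\Delta(y)-My^2/2$ is concave. At any point of differentiability, it follows that $0\le\Delta(y+a)\le\Delta(y)+a\Delta'(y)+Ma^2/2$ for all $a$. Hence $\Delta'^2\le2M\Delta$, and Plancherel's theorem gives

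$$\int\frac{|g-f|^2}{t^2}\,dt=2\pi\int\Delta'^2\le2\pi M\delta.\tag{A.12}$$

Let $B=\{|t|>t_0:|g(t)|>1-\kappa\}$. For $|t|>t_0$ outside $B$,

$$|g^m-f^m|\le m(1-\kappa)^{m-3}\,|g-f|\,(2|f|^2+4|g-f|).$$

By (A.1), (A.12) and $f\in L^2$, this region contributes at most $Cm^{3/2}(1-\kappa)^m\delta=o(\delta)$ to (A.11).

On $B$ we have $|g-f|>\kappa$, so $|t|\ge\sqrt{2\kappa/\delta}$. We also have $|g^m-f^m|\le2|g|^m$ there. Divide the line into intervals of length $\min(t_0,\kappa/4)$, and let $I$ be one that meets $B$. Since $g-f$ is 2-Lipschitz, $|g-f|\ge\kappa/2$ throughout $I$. For small $\delta$, the value of $t^2$ varies by at most a factor of two on $I$.

Let $t_*$ maximize $|g|$ on the closure of $I$. By (A.2) and (A.4), $|t-t_*|/2\le n(t-t_*)\le2n(t)$ for $t\in I$. Thus $|g(t)|\le1-(t-t_*)^2/16$, and $\int_I|g|^m\le C/\sqrt m$. Summing over these intervals gives

$$\int_B\frac{|g|^m}{t^2}\,dt\le\frac C{\sqrt m}\int\frac{|g-f|^2}{t^2}\,dt\le\frac{C\delta}{\sqrt m}.$$

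Since $\chi=o(\sqrt m)$ on $B$, this region also contributes $o(\delta)$. ∎

### A.3. Proof of Theorem 1

By reflection, it suffices to prove $D^+\le\mathcal T_m/2$. Suppose this fails along a sequence with $m,N\to\infty$ and $N\le\nu_0m^2$. Pass to a subsequence with $m\delta\to\gamma\in[0,\infty]$ and $N/m^2\to\nu\le\nu_0$. Each of the following cases gives a contradiction.

**(i) $\gamma=\infty$.** Lemma A2 gives $D^+<0$ eventually.

**(ii) $0<\gamma<\infty$ and $\nu>0$.** By Lemma A1, $Z_m=\sqrt m(U-u_m)\Rightarrow s\zeta$ with $s=\sqrt{v/\nu}$. Take $y_m=u_m$ in Lemma A4, so that $mD^+=\mathbb EJ_m(Z_m)$. Since $\nu<\nu^*$, we have $s>\theta/z$. For every $x>0$,

$$xA(s/x)\le\frac{\theta x^2}{24s}<\frac{zx^2}{24}.$$

By (A.9), $D^+<0$ along a further subsequence.

**(iii) $\gamma<\infty$ and $\gamma\nu=0$.** Here $N\delta/m\to0$, so Lemma A6 applies. The function $\phi'$ is negative on $[z/2,3z/2]$, and $\sup|\phi'|<\frac14$. Hence there is $c\in(0,\frac14)$ such that, for large $m$, the expectation $\mathbb Ew_m((U-a)/\sqrt m)$ is at most $-c$ for all $|a|\le z\sqrt m/2$. It is at most $\frac14$ for all $a$. By (A.5),

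$$D^+\le-\frac{c\delta}2+\left(c+\frac14\right)\int_{|a|>z\sqrt m/2}\Delta_0(a)\,da+o(\delta).$$

The integral equals $\mathcal T_m/2$. Thus eventually $D^+\le\mathcal T_m/4$. ∎

### A.4. Proof of Theorem 2 and Corollary 1

For $0<s<\infty$, substitute $r=s/x$ in (2). The supremum is positive exactly when $24rA(r)>zs$ for some $r$, which is equivalent to $\nu>\nu^*$. Otherwise it is zero, as it is for $s=\infty$. For $s=0$, the maximum of $x/2-zx^2/24$ is $3/(2z)$, so $\Psi(\infty)=3\phi(z)/z$.

The finite fourth moment gives $m\mathcal T_m\to0$, so the case $\nu=0$ follows from Theorem 1. Assume now that $\nu>0$. Then $\sqrt m(U-u_m)\Rightarrow s\zeta$ with $s<\infty$.

**Upper bound.** Take any sequence $G_m$. Pass to a subsequence along which $mD^+$ approaches its upper limit and $m\delta\to\gamma\in[0,\infty]$. If $\gamma\in\{0,\infty\}$, that upper limit is at most zero by Lemma A2. Otherwise it is at most $\Psi(\nu)/2$ by (A.9). The same holds for $D^-$.

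**Lower bound.** Given a small $h$ and any $b$, we contract $F$ onto the grid $b+h\mathbb Z$, one uniform component at a time.

Leave components with $\Lambda<6h$ unchanged. Their total weight is at most $36h^2\,\mathbb E[\Lambda^{-2};\Lambda<6h]=o(h^2)$.

Cut every other component at points of $b+h/2+h\mathbb Z$. Do this so that there are two end pieces with lengths in $[2h,3h)$ and all remaining cells have length $h$. Replace the uniform law on each such cell by a point mass at its centre, which is a grid point.

Consider an end piece of length $\ell$. Write its midpoint as $l+qh$, with $l$ on the grid and $q\in[0,1)$. Replacing its top fraction $q$ and its remainder by their conditional means gives two atoms at distance $\ell/2\ge h$. Shrink this law toward its mean by the factor $2h/\ell$. The atoms move to $l+h$ and $l$.

Each operation decreases the law in convex order. The end pieces have total weight at most $6hM$, and each has variance $O(h^2)$. The resulting law $G\preceq_{cx}F$ therefore satisfies

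$$\delta=(1+o(1))\frac{h^2}{12},\qquad\mathbb Ee^{2\pi i(R-b)/h}=1+o(h^2).\tag{A.13}$$

Now fix $x>0$ and $a\notin x\mathbb Z$. Let $l_m$ be the population counterpart of $L$. Choose $h\sim x/\sqrt m$ so that $u_m-l_m+2a/\sqrt m$ is a multiple of $h$, and put $b=(u_m+a/\sqrt m)/m$. Then both $u_m+a/\sqrt m$ and $l_m-a/\sqrt m$ belong to $mb+h\mathbb Z$. Lemmas A4 and A5, applied to $G$ and its reflection with $\gamma=x^2/12$, give

$$mD_{m,N}(G)\to2\phi(z)\left\{x\,\mathbb E\operatorname{saw}\!\left(\frac{s\zeta-a}x\right)-\frac{z\gamma}2\right\}.\tag{A.14}$$

The supremum over $a$ and $x$ is $\Psi(\nu)$. This proves Theorem 2.

**Proof of Corollary 1.** Fix $t\in\mathbb R$. The argument for $s=0$ applies unchanged to the deterministic endpoints $\pm y_m$, where $y_m=u_m+t/\sqrt m$. Together with (A.3), it gives

$$\sup_{G\preceq_{cx}F}\mathbb P(|S|>y_m)=\alpha+\frac{3\phi(z)/z-2t\phi(z)+o(1)}m.$$

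This is eventually below $\alpha$ if $t>3/(2z)$, and eventually above $\alpha$ if $t<3/(2z)$. ∎

### A.5. Proof of Theorem 3

Every coupling in (3) gives $G\preceq_{cx}F$. The upper bounds and the case $\nu=0$ therefore follow from Theorem 2 and Corollary 1. For the lower bounds, fix $x$ and $a$ as above and put $y^*=u_m+a/\sqrt m$. By symmetry, $l_m=-u_m$. We may thus use $b=0$ and any $h\sim x/\sqrt m$ for which $y^*\in h\mathbb Z$.

**(i) Uniform noise.** Here $F$ is uniform on $[-\sqrt3,\sqrt3]$. Choose an odd integer $j$ with $h_0=2\sqrt3/j\sim x/\sqrt m$, and put $h=y^*/\lceil y^*/h_0\rceil$. Then $h=h_0(1-O(1/m))$.

Cut the support into $j$ cells at $\pm h/2,\pm3h/2,\dots,\pm(j-2)h/2$. Draw $V_1\sim F$, and let $V_0$ be its reflection about the centre of its cell. Then $V_0\sim F$, the residual $R$ is that centre, and $\delta=(1+o(1))h^2/12$.

The inner centres belong to $h\mathbb Z$. The two outer centres have total probability $O(h)$ and lie within $j(h_0-h)/4=O(1/m)$ of $h\mathbb Z$. Since $R$ is symmetric,

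$$1-\mathbb Ee^{2\pi iR/h}=\mathbb E\{1-\cos(2\pi R/h)\}=O\big(h\,(mh)^{-2}\big)=o(1/m).$$

So (A.13) and (A.14) hold, which proves the limit. Replacing $u_m$ by $y_m$ gives the claim about Corollary 1.

**(ii) Gaussian noise.** We use dithered rounding [7]. Let $V\sim\mathcal N(0,1-h^2/3)$, and let $O$ be independent and uniform on $[0,2h)$. Round $V$ to the nearest point $V_1'$ of $O+2h\mathbb Z$, and to the nearest point $V_0'$ of $-O+2h\mathbb Z$. Then $(V_0'+V_1')/2\in h\mathbb Z$.

Given $V$, each rounding error is uniform on $[-h,h]$. This law shares its first three moments with $\mathcal N(0,h^2/3)$. A fourth-order Taylor expansion of the density of $V$ shows that each $V_w'$ is within $O(h^4)$ of $\mathcal N(0,1)$ in total variation.

Modulo one, the pair $(V-O,V+O)/(2h)$ converges to the uniform law on the torus, since all its nonconstant Fourier coefficients tend to zero. The two rescaled rounding errors are thus asymptotically independent, and $\mathbb E(V_1'-V_0')^2=(\frac23+o(1))h^2$.

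By maximal coupling, change each $V_w'$ on an event of probability $O(h^4)$ to obtain an exactly standard normal $V_w$. By Hölder's inequality with eighth moments, this changes the mean squared difference by $O(h^3)$. Consequently,

$$\delta=\tfrac14\,\mathbb E(V_1-V_0)^2=(1+o(1))\frac{h^2}6,\qquad\mathbb P(R\notin h\mathbb Z)=O(h^4).$$

So (A.14) holds with $\gamma=x^2/6$. Its supremum over $a$ and $x$ is

$$2\phi(z)\sup_{x>0}\{xA(s/x)-zx^2/12\}=\tfrac12\Psi(\nu/4),$$

where the equality follows by substituting $x/2$ for $x$. ∎

## Appendix B: Literature Review

Three lines of work are closest to this one.

**(1) Predictive inference.** The method and its convex dominance property are due to Alaa, Ahmad and van der Laan [1]. Tao, Zhou and Yang [3] prove impossibility results for a single ITE and show that $\alpha^*$ has no uniform lower bound. Sharp bounds for a single effect with given marginals go back to Makarov [8], and were developed for treatment effects in [9, 10]. Theorem 3(i) gives an asymptotically sharp counterpart for a sum of $m$ independent effects under uniform noise. Conformal inference for sums and batches of labels is studied in [11, 12]. The additional difficulty here is that the calibration labels only dominate the test labels in convex order.

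**(2) Least favorable couplings.** Conservative inference for average effects commonly rests on maximizing a variance over couplings [13]. Imbens and Menzel [14] note that the maximizing coupling in their estimation problem is unique, so it is asymptotically conservative against any other fixed coupling. Our results concern uniformity over couplings in the related prediction problem. In (3), the coupling $V_0=V_1$ maximizes the variance, and Theorem 3 shows that it is not least favorable at order $1/m$.

**(3) Tail comparison and lattice expansions.** General tail comparisons under convex domination, due to Kemperman, Pinelis [15] and Fresen [16], lose a multiplicative factor. They do not use the fact that both variables are i.i.d. sums. The sawtooth term for a fixed lattice law is due to Esseen [17], and $h^2/12$ is Sheppard's correction for grouping. It is also known that a little added noise can remove lattice errors, for example in the bootstrap [18]. We are not aware of earlier work that optimizes these effects over the whole convex order, or that identifies the resulting threshold in the calibration size.
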